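\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\ind}{\mathbf{1}}

\title{How Many Voronoi Clusters Does RiteWeight Need?\\
A Sharp Threshold for Uniqueness of the Fixed Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The RiteWeight algorithm of Kania, Webber, Simpson, Aristoff, and Zuckerman estimates a stationary distribution by reweighting trajectory segments over many random clusterings. Its fixed point is known to be unique, for any number of clusters greater than one, when the clusters are cut out by random hyperplanes. The algorithm in actual use forms Voronoi cells around $n$ data points. Here we show that for these cells the number of clusters matters. For $M$ microstates in $\R^d$, with repeated centers allowed, the fixed point is unique for every arrangement of the microstates if and only if
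\[
n>\min\{d,\log_2 M\}.
\]
If the centers must be distinct microstates, the condition remains necessary, and three more centers suffice. Below the threshold, there is an open set of arrangements on which RiteWeight fails to converge to the stationary distribution for every irreducible dynamics and almost every initial weighting. Even with exact transition data, the total variation error can be arbitrarily close to one. In contrast, for independent samples from a regular density in fixed dimension, any fixed $n\geq2$ gives a unique fixed point with probability tending to one.

\section*{Significance}
Users of RiteWeight choose a number of clusters and stop when the weights settle. That choice has been understood to affect only the speed of the calculation. This report shows that too few clusters can leave the weights settled at a wrong answer, and it determines how many are enough to exclude false fixed points. The requirement is small and does not depend on the dynamics: 23 clusters suffice for a million microstates in any feature space.

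\section{Introduction}

Short molecular dynamics trajectories are rarely distributed according to the steady state of interest. RiteWeight \cite{kania} corrects their weights by repeatedly clustering the configurations, solving a small Markov state model, and rescaling each cluster to match the solution. The method has since been used in a general treatment of unbiased Markov state models \cite{aristoff} and in sensitivity analysis for rare events \cite{strahan}. The effect of the features on its speed has been studied numerically \cite{kania2}.

RiteWeight resembles iterative aggregation/disaggregation \cite{earle}, but it omits the smoothing step in which that method applies the fine-scale transition matrix. All fine-scale information must therefore come from the variety of the clusterings. Theorem~1 of \cite{kania} shows that random hyperplanes provide enough variety: the only fixed point is the stationary distribution of the microstate chain. Together with experiments using 10 and 1,000 clusters, this supports the conclusion in \cite{kania} that the answer does not depend on the number of clusters.

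The hyperplane model was adopted for simplicity, and its analysis slides a hyperplane past the microstates one at a time. A Voronoi boundary cannot slide. It bisects two data points, so the points that carry the error also determine which sets can be used to detect it. We ask how many Voronoi centers are needed to detect every error. To our knowledge, this question has not been considered.

Several earlier ideas enter the answer. Our basic lemma combines the argument of Frankl and Pach on supports of null designs \cite{frankl} with the fact that $d+1$ half-spaces in $\R^d$ cannot realize all sign patterns, which underlies the degree bound of Varchenko and Gelfand \cite{varchenko}. Mao and Wu \cite{mao} found a related logarithmic threshold for identifying mixtures of rankings from groups of pairwise comparisons. Their rankings are arbitrary, whereas here a single point set supplies both the rankings and the objects ranked. Voronoi cells centered at data points also define the isolation kernel of machine learning \cite{ting}.

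With these tools, the upper bound for repeated centers is short. Two further results need different arguments. When the centers are distinct, cells with fewer than $n$ centers are unavailable, and the null design argument does not apply directly. For random data, we need the rank of a matrix whose rows and columns are generated by the same points.

We first describe the algorithm and three test systems, and then summarize the results. The appendix contains the formal statements and complete proofs.

\section{RiteWeight with Voronoi clusters}

\subsection{The algorithm}

As in the analysis of \cite{kania}, the configurations belong to a finite set $X\subset\R^d$ of $M$ microstates. Segments that start in the same microstate are always rescaled together, so the microstate transition matrix $\bP$ never changes. We write $\bpi$ for its stationary distribution and $\mu_x$ for the total weight of the segments that start at $x$. One iteration has three steps.

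\begin{enumerate}
\item Select $n$ centers at random from $X$, and assign each microstate to its nearest center.
\item For clusters $I$ and $J$, form
\[
T_{IJ}=\frac{1}{\mu(I)}\sum_{x\in I,\,y\in J}\mu_xP_{xy},
\qquad \mu(I)=\sum_{x\in I}\mu_x,
\]
and compute the stationary distribution $\hat{\bpi}$ of $\bT$.
\item With a learning rate $r\in(0,1]$, set
\begin{equation}\label{eq:update}
\mu_x^{\rm new}=\Bigl(1-r+r\,\frac{\hat\pi_I}{\mu(I)}\Bigr)\mu_x,\qquad x\in I.
\end{equation}
\end{enumerate}

There are two natural versions of step 1. Under the \emph{repeated-center rule}, centers may coincide, so there are at most $n$ clusters. This happens when the centers are drawn independently. It also happens when $n$ different frames are drawn from data that contain each microstate at least $n$ times. Under the \emph{distinct-center rule}, duplicates are removed before the draw, and there are exactly $n$ clusters. We treat both.

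\subsection{Analysis of the fixed points}

Call a vector \emph{invisible} if it sums to zero over every cluster that can occur. As observed in \cite{kania}, the weights are fixed exactly when the probability flowing into each possible cluster equals the probability flowing out. In other words, $\bP^\top\bmu-\bmu$ must be invisible. The fixed points therefore form a convex set with the same dimension as the space of invisible vectors. Uniqueness depends only on the geometry of the features.

An invisible vector $f$ also constrains the entire run. The update \eqref{eq:update} changes $\log\mu_x$ by a constant on each cluster, so
\[
\sum_x f(x)\log\mu_x
\]
is conserved. Any initial error in this combination of free energies is permanent (Theorem~\ref{thm:fixed}). The same mechanism confines iterative proportional fitting to an exponential family \cite{csiszar}.

\section{Test systems}

\subsection{A rectangle}

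Place four microstates at the corners of a rectangle that is not a square. Any two centers split the corners into two adjacent pairs, even if the centers are diagonally opposite. Now let every row of $\bP$ equal $\bpi=(0.49,\,0.01,\,0.49,\,0.01)$, listed around the rectangle. This chain equilibrates in one step. Yet each adjacent pair has probability $1/2$, so RiteWeight with two clusters never changes uniform initial weights.

\subsection{Coupled two-state switches}\label{sec:switch}

Consider $d$ switches $\xi\in\{-1,1\}^d$, represented by features of decreasing amplitude:
\begin{equation}\label{eq:box}
x(\xi)=\bigl(2^{-1/2}\xi_1,\;2^{-2/2}\xi_2,\;\dots,\;2^{-d/2}\xi_d\bigr).
\end{equation}
We call these $2^d$ points the \emph{$d$-dimensional box}. For the dynamics, take $d=qn$ and divide the switches into $q$ groups of $n$. Let $\chi_l(\xi)$ be the product of the switches in group $l$, and set
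\begin{equation}\label{eq:gibbs}
\pi(\xi)=2^{-d}\prod_{l=1}^q\bigl(1+\theta\chi_l(\xi)\bigr),\qquad 0<\theta<1.
\end{equation}
Each step of $\bP$ picks a switch uniformly and resamples it from its conditional distribution under $\bpi$. The chain is irreducible and reversible. For rational $\theta$, it is reproduced exactly by a finite list of equally weighted segments, with equally many starting at each microstate.

\subsection{Random features}

To model unstructured data, we draw the microstates independently from a density on $\R^d$. We call the density \emph{regular} if it is bounded, is bounded away from zero on some ball, and has finite moments of all orders. Finite mixtures of nondegenerate Gaussians are examples. The transition matrix is arbitrary and may depend on the sample.

\section{Results}

Throughout, set $m=\min\{d,\lfloor\log_2M\rfloor\}$.

\subsection{The number of clusters needed}

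Under the repeated-center rule, the fixed point is unique for all arrangements of $M$ microstates in $\R^d$ if and only if $n\geq m+1$ (Theorem~\ref{thm:threshold}). No general position assumption is needed. For $n\leq m$, uniqueness fails under both rules on an open set of arrangements, so a small perturbation of the features does not repair it.

Under the distinct-center rule, every $n$ with $m+4\leq n\leq M$ guarantees uniqueness (Theorem~\ref{thm:distinct}). We do not settle the three values $m+1$, $m+2$, and $m+3$ for this rule.

\subsection{The size of the error}

On the box, membership in a cluster depends on at most $n-1$ switches. Products of $n$ switches are therefore invisible. For the distribution \eqref{eq:gibbs}, uniform weights are a fixed point, although their total variation distance from $\bpi$ can be arbitrarily close to one (Theorem~\ref{thm:error}). Since the weights never move, neither averaging the iterates nor reducing the learning rate helps.

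\subsection{Random features}

For a regular density and fixed $d$ and $n\geq2$, the fixed point is unique under both rules with probability tending to one as $M\to\infty$ (Theorem~\ref{thm:random}). The proof first shows that the invisible vectors are all supported on one small set of microstates. It then finds, for each point of that set, two clusters that agree on the set except at that point.

\section{Discussion and conclusions}

The Voronoi version of RiteWeight has the fixed point guarantee of the hyperplane version once the number of clusters passes a modest threshold. For $M=10^6$, twenty centers suffice in any dimension if repeats are allowed, and 23 suffice if they are not. The synthetic Trp-cage model of \cite{kania} has 10,500 microstates and ten features, so $m=10$. The choice $n=1{,}000$ is covered by our guarantee, while $n=10$ is the largest value for which our counterexamples apply. This does not suggest that the reported calculation was wrong. It matched its reference, as the result for random features would lead one to expect. The counterexamples point instead to features built from discrete switches with separated amplitudes.

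The results also apply to the isolation kernel. Let $\kappa(x,y)$ be the probability that $x$ and $y$ share a cluster. Then
\[
\sum_{x,y}f(x)\kappa(x,y)f(y)=\mathbb{E}\sum_J\Bigl(\sum_{x\in J}f(x)\Bigr)^2,
\]
so this kernel is strictly positive definite on the data exactly when no nonzero vector is invisible.

Our positive results, like the theorem in \cite{kania}, identify the fixed point on a finite state space and do not assert convergence to it. The result for random features is asymptotic at fixed dimension and gives no practical sample size when $d$ is large.

\begin{thebibliography}{99}
\bibitem{kania} S. Kania, R. J. Webber, G. Simpson, D. Aristoff, and D. M. Zuckerman. RiteWeight: Randomized iterative trajectory reweighting for steady-state distributions without discretization error. arXiv:2401.05597. Journal version: \emph{Proc. Natl. Acad. Sci. USA}, 123(19):e2529246123, 2026.
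\bibitem{aristoff} D. Aristoff, R. J. Webber, and D. M. Zuckerman. Markov state models revisited: Principles and algorithms for unbiased observables. arXiv:2607.19452, 2026.
\bibitem{strahan} J. Strahan and T. R. Gingrich. Sensitivity analysis in the face of rare events. arXiv:2605.09148, 2026.
\bibitem{kania2} S. Kania. Machine-learned dynamical representations for accelerated RiteWeight convergence. arXiv:2609.19388, 2026.
\bibitem{earle} G. Earle and B. Van Koten. Aggregation methods for computing steady-states in statistical physics. arXiv:2209.11164, 2022.
\bibitem{frankl} P. Frankl and J. Pach. On the number of sets in a null $t$-design. \emph{European J. Combin.}, 4:21--23, 1983.
\bibitem{varchenko} A. N. Varchenko and I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. \emph{Funct. Anal. Appl.}, 21:255--270, 1987.
\bibitem{mao} C. Mao and Y. Wu. Learning mixtures of permutations: Groups of pairwise comparisons and combinatorial method of moments. \emph{Ann. Statist.}, 50(4), 2022.
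\bibitem{ting} K. M. Ting, T. Washio, Y. Zhu, and Y. Xu. Breaking the curse of dimensionality with Isolation Kernel. arXiv:2109.14198, 2021.
\bibitem{csiszar} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 3:146--158, 1975.
\bibitem{lubell} D. Lubell. A short proof of Sperner's lemma. \emph{J. Combin. Theory}, 1:299, 1966.
\bibitem{ctv} K. P. Costello, T. Tao, and V. Vu. Random symmetric matrices are almost surely nonsingular. \emph{Duke Math. J.}, 135:395--413, 2006.
\end{thebibliography}

\section*{Appendix: Analysis of the Voronoi fixed points}

\begin{definition}[Fixed points and invisible vectors]
A strictly positive probability vector $\bmu$ is a fixed point if \eqref{eq:update} leaves it unchanged for every clustering of positive probability. A vector $f\in\R^X$ is invisible if $\sum_{x\in J}f(x)=0$ for every cluster $J$ of every such clustering. The space of invisible vectors is denoted by $K$.
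\end{definition}

\begin{assumption}[Finite irreducible chain]
The set $X\subset\R^d$ consists of $M\geq2$ distinct points. The matrix $\bP$ is irreducible, with stationary distribution $\bpi$.
\end{assumption}

\begin{assumption}[Random Voronoi tessellation]
We have $1\leq n\leq M$. The center sets of positive probability are all nonempty subsets of $X$ of size at most $n$ (repeated-center rule), or all subsets of size exactly $n$ (distinct-center rule). Each point joins its nearest center in Euclidean distance, with ties broken by a fixed ordering of $X$.
\end{assumption}

Both assumptions hold throughout. A vector that is invisible under the repeated-center rule is also invisible under the distinct-center rule.

\subsection*{Fixed points and conserved quantities}

\begin{theorem}[Role of invisible vectors]\label{thm:fixed}
The fixed points form a convex set of dimension $\dim K$ that contains $\bpi$. For every nonzero $f\in K$ and every positive initial probability vector $\bmu^{(0)}$, the iterates satisfy
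\begin{equation}\label{eq:floor}
\max_x\Bigl|\log\frac{\mu^{(t)}_x}{\pi_x}\Bigr|
\geq\frac{1}{\|f\|_1}\Bigl|\sum_xf(x)\log\frac{\mu^{(0)}_x}{\pi_x}\Bigr|
\qquad\text{for all }t.
\end{equation}
The right side is positive for Lebesgue-almost every $\bmu^{(0)}$.
\end{theorem}

\begin{proof}
For positive $\bmu$, the matrix $\bT$ is irreducible, so $\hat{\bpi}$ is unique and positive. The update leaves $\bmu$ unchanged exactly when $\sum_I\mu(I)T_{IJ}=\mu(J)$ for each $J$. Hence $\bmu$ is a fixed point exactly when $\bP^\top\bmu-\bmu\in K$. By irreducibility, $\bmu\mapsto\bP^\top\bmu-\bmu$ is an affine bijection from the vectors of sum one to the vectors of sum zero. The latter space contains $K$. The preimage of $K$ is thus an affine space of dimension $\dim K$ through the positive vector $\bpi$, and the fixed points are its positive elements.

Next, $\log\mu^{\rm new}_x-\log\mu_x$ is constant on clusters and is therefore orthogonal to $f$. So $\sum_xf(x)\log(\mu^{(t)}_x/\pi_x)$ does not depend on $t$, which gives \eqref{eq:floor}. This sum is a nonconstant analytic function of $\bmu^{(0)}$ on the open simplex, so its zero set has measure zero.
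\end{proof}

\subsection*{The threshold}

Fix $a\in X$. For $b\neq a$, let $h_b(x)=1$ if $x$ joins $a$ when the centers are $\{a,b\}$, and let $h_b(x)=0$ otherwise. Thus $h_b(a)=1$ and $h_b(b)=0$. The product $h_B=\prod_{b\in B}h_b$ is the indicator of the cluster of $a$ when the centers are $\{a\}\cup B$, with $h_\emptyset=1$. The next lemma adapts the classical arguments of \cite{frankl,varchenko}.

\begin{lemma}\label{lem:shatter}
Let $f(a)\neq0$, and let $G\subset X\setminus\{a\}$ contain every other point of the support of $f$. Suppose that $\sum_xf(x)h_B(x)=0$ for all $B\subset G$ with $|B|<j$. Then $f$ has at least $2^j$ nonzero entries, and $d\geq j$.
\end{lemma}

\begin{proof}
Write $g(B)=\sum_xf(x)h_B(x)$. Since $g(G)=f(a)\neq0$, there is an inclusion-minimal $B\subset G$ with $g(B)\neq0$, and $|B|\geq j$. For each $A\subset B$, expanding the product and using minimality gives
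\[
\sum_xf(x)\,h_A(x)\prod_{b\in B\setminus A}\bigl(1-h_b(x)\bigr)=(-1)^{|B\setminus A|}g(B)\neq0.
\]
Hence all $2^{|B|}$ patterns $(h_b(x))_{b\in B}$ occur on the support of $f$.

For a small $\eta>0$ and a sign determined by the tie-breaking order, the affine function $\varphi_b(x)=|x-b|^2-|x-a|^2\pm\eta$ is positive at the microstates where $h_b=1$ and negative at the others. If $|B|>d$, the gradients are linearly dependent, so some nontrivial combination $\sum_b\lambda_b\varphi_b$ is constant. This combination is positive at a point whose pattern matches the signs of the nonzero $\lambda_b$, and negative at a point with the opposite pattern. The contradiction shows that $|B|\leq d$.
\end{proof}

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $m=\min\{d,\lfloor\log_2M\rfloor\}$.
\begin{enumerate}
\item[(a)] If $n\geq m+1$, then $K=\{0\}$ for every $X$ under the repeated-center rule.
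\item[(b)] If $n\leq m$, then $K\neq\{0\}$ under both rules for a nonempty open set of arrangements in $(\R^d)^M$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose $f\in K$ and $f(a)\neq0$. Lemma~\ref{lem:shatter} applies with $G=X\setminus\{a\}$ and $j=n$, so $n\leq m$.

(b) First consider the box \eqref{eq:box} in any dimension. Its squared distances are
\[
|x(\xi)-x(\zeta)|^2=4\sum_{j:\,\xi_j\neq\zeta_j}2^{-j}.
\]
Each $2^{-j}$ exceeds the sum of the finitely many later terms. Consequently there are no ties, and $\xi$ is closer to $\zeta$ than to $\zeta'$ exactly when it agrees with $\zeta$ at the first coordinate where $\zeta$ and $\zeta'$ differ. With at most $n$ centers, each cluster is therefore obtained by fixing at most $n-1$ switches. A product of $n$ different switches sums to zero on any such set.

Now let $n\leq m$. Choose $M-2^n+1$ points in $\R^d$, including a point $y_0$ whose distances to the others are all different. Replace $y_0$ by a small scaled copy of the $n$-dimensional box centered at $y_0$. Let $f=\xi_1\cdots\xi_n$ on this copy and $f=0$ elsewhere.

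If the copy is small enough, there are two cases. When some center lies in the copy, every point of the copy joins a center in the copy, and the preceding paragraph applies. When no center lies in the copy, the whole copy joins the center nearest to $y_0$. In both cases $f$ sums to zero on every cluster. All distance comparisons made by points of the copy are strict, so the conclusion persists under small perturbations of the $M$ points.
\end{proof}

\begin{theorem}[Large error with exact data]\label{thm:error}
For the switch model of Sec.~\ref{sec:switch}, the uniform distribution is a fixed point under both rules. Its total variation distance from $\bpi$ is at least $\bigl(\frac{1+\theta}{2}\bigr)^q-2^{-q}$. For every $n$, this bound can be made arbitrarily close to one.
\end{theorem}

\begin{proof}
Resampling a switch in group $l$ takes the uniform distribution $\bmu$ to $2^{-d}(1+\theta\chi_l)$. Therefore
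\[
\bP^\top\bmu-\bmu=\frac{\theta}{q\,2^d}\sum_{l=1}^q\chi_l.
\]
Each $\chi_l$ is invisible by the preceding proof, so $\bmu$ is a fixed point. The event $\chi_1=\dots=\chi_q=1$ has probability $(\frac{1+\theta}{2})^q$ under $\bpi$ and $2^{-q}$ under $\bmu$. Finally, take $q$ large and then $\theta$ close to one.
\end{proof}

\subsection*{Distinct centers}

Under the distinct-center rule, the sums in Lemma~\ref{lem:shatter} are known to vanish for only one size of $B$. We show that they vanish for all smaller sizes too, once four suitable centers are held fixed. The proof uses a rank bound and a random ordering in the manner of Lubell \cite{lubell}.

\begin{theorem}[Distinct centers]\label{thm:distinct}
If $m+4\leq n\leq M$, then $K=\{0\}$ for every $X$ under the distinct-center rule.
\end{theorem}

\begin{proof}
Since $m\geq1$, we have $n\geq5$. Suppose $f\in K$ is nonzero, with support $S$ of size $s$. Then $s>n$, since otherwise a center set containing $S$ would separate its points.

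\emph{Setup.} Let $n_0\in\{2,\lceil n/2\rceil\}$ and $k=n-n_0$. Choose any set $C_0$ of $n_0$ centers in $S$. Let $a\in C_0$ be a center whose cluster contains the fewest points of $S$, and let $Y$ be the set of those points. Put $G=S\setminus C_0$. Then
\[
|Y|\leq s/n_0,\qquad a\in Y,\qquad Y\setminus\{a\}\subset G,\qquad |G|>k.
\]
For $B\subset G$, define $g(B)=\sum_{x\in Y}f(x)h_B(x)$. This is the sum of $f$ over the cluster of $a$ for the centers $C_0\cup B$, so $g(B)=0$ when $|B|=k$. Call $B$ \emph{active} if $|B|<k$ and $g(B)\neq0$. We use two observations.

\begin{enumerate}
\item[(i)] Suppose $Q\subset G$ has size at most $k$ and lies in no active set. Then Lemma~\ref{lem:shatter} applies to $f\ind_Yh_Q$, with ground set $G\setminus Q$ and $j=k-|Q|+1$.
\item[(ii)] Let $W\subset\R^G$ be spanned by the functions $b\mapsto h_b(x)$ for $x\in Y$, so that $\dim W\leq|Y|$. If $B$ is an inclusion-maximal active set, then $\ind_B\in W$. Indeed, for every $b\in G$,
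\[
g(B)\ind_B(b)=g(B\cup\{b\})=\sum_{x\in Y}f(x)h_B(x)\,h_b(x).
\]
\end{enumerate}

\emph{Step 1: the support is large.} Take $n_0=\lceil n/2\rceil$, so $k=\lfloor n/2\rfloor\leq n_0$. We have $|Y|>k$, since otherwise a set $B\subset G$ of size $k$ containing $Y\setminus\{a\}$ would give $g(B)=f(a)\neq0$.

Among the indicators of the maximal active sets, choose a basis of their span. By (ii) it has at most $|Y|$ elements, and their supports cover every active set. So the active sets cover at most $(k-1)|Y|$ points. However,
\[
|G|=s-n_0\geq n_0(|Y|-1)\geq k(|Y|-1)>(k-1)|Y|.
\]
Hence some $b\in G$ lies in no active set. By (i), $h_b=1$ on at least $2^k$ points of $Y$. If $h_b=1$ on all of $Y$, then $g(B)=g(B\cup\{b\})=0$ whenever $|B|<k$. In that case there are no active sets, and (i) with $Q=\emptyset$ gives $|Y|\geq2^{k+1}$. In either case $|Y|\geq2^k+1$, so
\begin{equation}\label{eq:lower}
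s\geq\lceil n/2\rceil\bigl(2^{\lfloor n/2\rfloor}+1\bigr).
\end{equation}

\emph{Step 2: some pair lies in no active set.} Repeat the setup with $n_0=2$, so that $k=n-2$ and $|Y|\leq s/2$. Choose a set $Z\subset G$ of $\dim W$ coordinates such that no nonzero element of $W$ vanishes on $Z$. The set $F=G\setminus Z$ has at least $s/2-2$ points.

Suppose, for a contradiction, that every pair $Q\subset F$ lies in a maximal active set $B_Q$. Define
\[
A_Q=\begin{cases}B_Q,&|B_Q|\leq k-2,\\ B_Q\setminus Q,&|B_Q|=k-1,\end{cases}
\]
and consider the matrix, indexed by pairs in $F$, with entries
\[
\Gamma(Q,Q')=g(A_Q\cup Q')=\sum_{x\in Y}f(x)h_{A_Q}(x)h_{Q'}(x).
\]
Its rank is at most $|Y|$, and its diagonal entries $g(B_Q)$ are nonzero. We claim that
\begin{equation}\label{eq:zero}
\Gamma(Q,Q')=0\quad\text{if } Q'\neq Q\text{ and }Q'\cap(B_Q\setminus Q)=\emptyset.
\end{equation}
If $|B_Q|\leq k-2$, then $A_Q\cup Q'$ strictly contains $B_Q$ and has size at most $k$, so $g$ vanishes on it. If $|B_Q|=k-1$, then $B'=A_Q\cup Q'$ also has size $k-1$. Were $g(B')$ nonzero, $B'$ would be maximal active. By (ii), $\ind_{B'}-\ind_{B_Q}=\ind_{Q'}-\ind_Q$ would then be a nonzero element of $W$ that vanishes on $Z$. This proves \eqref{eq:zero}.

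Order $G$ uniformly at random. Call $Q$ \emph{late} if both of its elements follow every element of $B_Q\setminus Q$. This has probability $\binom{|B_Q|}{2}^{-1}\geq\binom{k-1}{2}^{-1}$. If $Q$ is late, then \eqref{eq:zero} applies to every $Q'\neq Q$ with $\min Q'\geq\min Q$. Sorting the late pairs by their first elements thus gives a triangular submatrix of $\Gamma$ with nonzero diagonal. So there are at most $|Y|$ late pairs. Taking expectations gives $\binom{|F|}{2}\leq|Y|\binom{k-1}{2}$. Since $s\geq15$ by \eqref{eq:lower}, it follows that
\[
\Bigl(\frac s2-2\Bigr)\Bigl(\frac s2-3\Bigr)\leq\frac s2\,(n-3)(n-4),
\]
and hence
\begin{equation}\label{eq:upper}
s<2(n-3)(n-4)+10.
\end{equation}
For $n=5,6,7,8,9$, the right side of \eqref{eq:lower} is $15,27,36,68,85$, and the right side of \eqref{eq:upper} is $14,22,34,50,70$. For $n\geq8$, replacing $n$ by $n+2$ at least doubles the former and at most doubles the latter. The two inequalities are therefore incompatible for all $n\geq5$.

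Thus some pair $Q$ lies in no active set. Observation (i), with $j=k-1=n-3$, gives $d\geq n-3$ and $M\geq2^{n-3}$. Hence $n\leq m+3$, contrary to the hypothesis.
\end{proof}

\subsection*{Random features}

\begin{theorem}[Random features]\label{thm:random}
Fix $d\geq1$ and $n\geq2$. Let $X=\{x_1,\dots,x_M\}$ be independent samples from a density that is bounded, is bounded away from zero on some ball, and has finite moments of all orders. Under either rule, $\mathbb{P}(K=\{0\})\to1$ as $M\to\infty$.
\end{theorem}

It suffices to treat the distinct-center rule. If $d=1$ and $n=2$, consecutive points as centers produce every proper initial segment of $X$ and its complement. If $d=1$ and $n\geq3$, any point can be isolated by including its neighbors among the centers. In both cases $K=\{0\}$, so assume $d\geq2$.

After translation and scaling, the density is bounded away from zero on $\{|y|\leq100\}$. Positive constants $c$ and $C$ depend only on $d$, $n$, and the density. Set
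\[
R=M^{1/(32d^2)}.
\]
For $|p|\leq R$, call $(u,v)\in\R^d\times\R^d$ \emph{admissible for $p$} if
\[
|u|=1,\qquad|p^\top u|\leq1,\qquad|v+6u|\leq1.
\]
We will use the fact that a spherical shell of width $\eta$ meets a ball of radius $\delta$ in volume at most $C\eta\delta^{d-1}$. This holds because the part of a sphere inside the ball lies on the boundary of a convex subset of the ball, so its area is at most the surface area of the ball.

\begin{lemma}[Bisectors near a given point]\label{lem:bisector}
Let $\delta,\ell>0$ depend on $M$, with $\delta\leq1/(10R)$ and $M\ell/\delta\to0$. Fix $|p|\leq R$, an admissible $(u,v)$, and one of the intervals $(0,\ell)$ and $(-\ell,0)$. For large $M$, uniformly in these choices, the following holds with probability at least $1-2\exp(-cM^2\ell\delta^{2d-1})$. Among $M-1$ independent samples there are $a$ and $b$ with $|a-v|\leq\delta$, $|a|\leq8$, $|b|\leq28$, and
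\begin{equation}\label{eq:half}
\{y:|y-a|<|y-b|\}=\{y:(y-p)^\top w<\gamma\},
\end{equation}
where $|w|=1$, $|w-u|\leq\delta$, and $\gamma$ lies in the chosen interval.
\end{lemma}

\begin{proof}
For $|a-v|\leq\delta$, let $\Omega(a)$ be the set of points
\[
b=a+2\lambda w,\qquad\lambda=(p-a)^\top w+\gamma,
\]
with $w$ and $\gamma$ as in the statement. We have $|a|\leq7.1$, $(p-a)^\top u\in[3.9,8.1]$, and $|p-a|\delta\leq0.9$. Since $\ell\leq1$ for large $M$, this gives $\lambda\in[2,10]$. Every $b\in\Omega(a)$ therefore satisfies \eqref{eq:half} and $|b|\leq28$. Polar coordinates about $a$ show that $\Omega(a)$ has probability at least $c\ell\delta^{d-1}$.

Moreover, $|b-p|^2-|a-p|^2=4\lambda\gamma$ and $|a-p|\geq3.9$, so $|b-p|$ is within $11\ell$ of $|a-p|$. Thus $\Omega(a)$ and $\Omega(a')$ are disjoint if $|a-p|$ and $|a'-p|$ differ by more than $22\ell$.

Reveal half of the samples one at a time. Accept a sample if it is within $\delta$ of $v$ and its distance to $p$ differs by more than $22\ell$ from that of each sample already accepted. Given the past, the acceptance probability is at least $c\delta^d-CM\ell\delta^{d-1}\geq c\delta^d/2$. By the Chernoff bound, at least $cM\delta^d$ samples are accepted, except with probability $\exp(-cM\delta^d)$.

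The sets $\Omega(a)$ of the accepted samples then have total probability at least $cM\ell\delta^{2d-1}$. The remaining samples all miss them with probability at most $\exp(-cM^2\ell\delta^{2d-1})$. The lemma follows because $M^2\ell\delta^{2d-1}\leq M\delta^d$ for large $M$.
\end{proof}

The proof of the theorem exposes the last sample separately and then excludes null vectors of small support. Both steps have counterparts in the theory of random symmetric matrices \cite{ctv}.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $S$ be the union of the supports of all invisible vectors. We show that $S$ is empty with probability tending to one.

\emph{The other $n-2$ centers.} By a finite covering, except with probability $Ce^{-cM}$, every unit ball centered on the sphere of radius $50$ contains at least $n-2$ of $x_1,\dots,x_{M-1}$. Given $p$, write $p=|p|e$ with $|e|=1$, and let $D(p)$ consist of $n-2$ of these samples within distance one of $-50e$. They are distinct from the points $a,b$ of Lemma~\ref{lem:bisector}. If $|y-p|\leq1$, $|a|\leq8$, and $z\in D(p)$, then
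\begin{equation}\label{eq:far}
|y-a|\leq|p|+9<|p|+48\leq|y-z|.
\end{equation}

\emph{Step 1: $S$ is small.} For $y\in\R^d$, let $\sigma(y)$ list the indicators that $y$ belongs to each cell of each tessellation with $n$ distinct centers among $x_1,\dots,x_{M-1}$. Let $U$ be the span of $\sigma(x_1),\dots,\sigma(x_{M-1})$. Both $\sigma$ and $U$ are independent of $x_M$. Every invisible $f$ satisfies $\sum_if(x_i)\sigma(x_i)=0$, so
\[
x_M\in S\quad\Longrightarrow\quad\sigma(x_M)\in U.
\]

Fix a chord of the ball $\{|y|\leq R\}$ parallel to the first coordinate vector $e_1$. For $p$ on the chord, choose a unit vector $u_0\perp p$ with $u_0^\top e_1\geq0$. Let $u$ be the normalization of $u_0+e_1/R$, and let $v=-6u$. This pair is admissible, and $u^\top e_1\geq1/(2R)$. Apply Lemma~\ref{lem:bisector} to $x_1,\dots,x_{M-1}$ with
\[
\delta=\frac1{10R},\qquad\ell=\frac{R^{2d}}{M^2},\qquad\gamma\in(0,\ell).
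\]
The resulting bisector has $w^\top e_1\geq1/(3R)$, so it crosses the line of the chord between $p$ and $p+3R\ell e_1$. Take a union bound over a grid of points $p$ with spacing $R\ell$. Except with probability $CM^2e^{-cR}$, the sets $D(\cdot)$ exist and these crossings cut the chord into intervals of length at most $4R\ell$.

On this event, divide the chord into at most $3R$ pieces of length at most one. Fix a piece and a point $p_0$ in it. For each pair $a,b$ found above, consider the centers $\{a,b\}\cup D(p_0)$. By \eqref{eq:far}, the indicator of the cell of $a$ equals one on the part of the piece before the crossing and zero on the part after it.

It follows that points $y_1,\dots,y_j$ of the piece, taken in order from different open intervals, have linearly independent vectors $\sigma(y_i)$. Indeed, in a linear relation among them, the cells just described force every proper initial sum of the coefficients to vanish. The cells of any one tessellation force the total sum to vanish.

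Since $\dim U<M$, fewer than $M$ intervals in each piece contain a point $y$ with $\sigma(y)\in U$. Such points occupy length at most
\[
3R\cdot M\cdot4R\ell=12R^{2d+2}/M
\]
of the chord. The exceptional event adds at most $CRM^2e^{-cR}$ to the expected length. Integrating over parallel chords and using the upper bound on the density, we obtain
\[
\mathbb{P}(x_M\in S)\leq CR^{3d+1}/M+\mathbb{P}(|x_M|>R).
\]
The last term is $O(M^{-2})$ by the moment assumption. By exchangeability, $\mathbb{E}|S|\leq CR^{3d+1}$.

With probability tending to one, we therefore have
\begin{equation}\label{eq:events}
|S|\leq R^{3d+2},\qquad\max_i|x_i|\leq R,\qquad\min_{i\neq j}|x_i-x_j|\geq M^{-5/4}.
\end{equation}
The first bound follows from Markov's inequality. The last fails with probability at most $CM^{2-5d/4}$, which tends to zero because $d\geq2$.

\emph{Step 2: $S$ is empty.} Now take
\[
\delta=R^{-3d-4},\qquad\ell=M^{-3/2}.
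\]
Since $(3d+4)(2d-1)\leq8d^2$, we have $\delta>\delta^{2d-1}\geq M^{-1/4}$. Lemma~\ref{lem:bisector} applies, with failure probability at most $2\exp(-cM^{1/4})$.

For each $i$, condition on $p=x_i$ with $|p|\leq R$. Apply the lemma to the other samples, for both signs of $\gamma$ and every member of a $\delta$-net of the admissible pairs. The net can be chosen with at most $C\delta^{-2d}$ members. By a union bound, the following holds with probability tending to one. For every $p\in X$, every admissible $(u,v)$, and either sign of $\gamma$, there are samples $a,b$ satisfying \eqref{eq:half} with
\begin{equation}\label{eq:net}
|a-v|\leq2\delta,\quad|w-u|\leq2\delta,\quad0<|\gamma|<\ell,\quad|a|\leq8,\quad|b|\leq28.
\end{equation}

Assume this property, \eqref{eq:events}, and the existence of the sets $D(\cdot)$. Suppose $p\in S$. For large $M$ there is an admissible $(u,v)$ such that
\begin{align}
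|(y-p)^\top u|&\geq3\delta|y-p| &&\text{for all }y\in S\setminus\{p\},\label{eq:u}\\
\bigl||y-v|-|y-z|\bigr|&>2\delta &&\text{for all }y\in S,\ z\in D(p).\label{eq:v}
\end{align}
To see this, note that the unit vectors with $|p^\top u|\leq1$ have spherical measure at least $c/R$, while \eqref{eq:u} excludes measure at most $C|S|\delta\leq CR^{-2}$. Given $u$, condition \eqref{eq:v} excludes volume at most $CR^{-2}$ from the unit ball of choices for $v$.

Take pairs $(a^+,b^+)$ and $(a^-,b^-)$ as in \eqref{eq:net}, with $\gamma^+>0>\gamma^-$. Let $J^\pm$ be the cluster of $a^\pm$ for the $n$ distinct centers $\{a^\pm,b^\pm\}\cup D(p)$.

Consider $y\in S\setminus\{p\}$. By \eqref{eq:u}, both numbers $(y-p)^\top w^\pm$ have the sign of $(y-p)^\top u$ and absolute value at least $\delta M^{-5/4}>\ell$. So $y$ is closer to $a^+$ than to $b^+$ exactly when it is closer to $a^-$ than to $b^-$. By \eqref{eq:v}, for each $z\in D(p)$, the point $y$ is closer to $a^\pm$ than to $z$ exactly when it is closer to $v$ than to $z$. Hence $J^+$ and $J^-$ agree on $S\setminus\{p\}$.

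On the other hand, \eqref{eq:half} and \eqref{eq:far} give $p\in J^+$ and $p\notin J^-$. Every invisible $f$ is supported on $S$, so
\[
f(p)=\sum_{x\in J^+}f(x)-\sum_{x\in J^-}f(x)=0.
\]
This contradicts $p\in S$. Thus $S$ is empty and $K=\{0\}$.
\end{proof}

\end{document}
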